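# Worst-case asymptotic efficiency of nodewise regression in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Regressing each variable on its neighbours is a common substitute for maximum likelihood in the Gaussian graphical model. We determine how much efficiency this must cost when the graph is given, the dimension is fixed and the sample size grows. The regressions may be combined in any way that is linear in their errors to first order. The best efficiency that can be guaranteed over all concentration matrices and all scalar parameters takes only the values $1,1/2,1/3,\ldots$ and $0$. It is zero exactly when the graph has an induced path on four vertices. For any other incomplete graph it is $1/r$, where $2r$ is the order of the largest induced cocktail-party subgraph. The worst-case inflation of asymptotic Kullback–Leibler risk is infinite in the first case and less than $3/2$ in the second, and the constant $3/2$ is sharp. An estimator in closed form attains the optimal values. We also give a sharp bound in terms of the condition number.

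*Some key words*: Asymptotic relative efficiency; Cograph; Covariance selection; Homogeneous graph; Neighbourhood selection; Pseudolikelihood; Score matching.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from $\mathcal N_p(\mu,\Sigma)$, and suppose that the concentration matrix $C=\Sigma^{-1}$ has a zero for every missing edge of a graph $G=(V,E)$. The $i$th row of $C$ is determined by the regression of the $i$th variable on its neighbours. One can therefore estimate $C$ either by maximizing the likelihood or by fitting $p$ small regressions and reconciling the results. Penalized versions of these two approaches were introduced by Yuan & Lin (2007) and Meinshausen & Bühlmann (2006) respectively.

Yuan & Lin (2007, § 5) observed that the regressions jointly minimize a quadratic loss, and that this loss is not the quadratic approximation to the loglikelihood. They also noted that the regressions ignore symmetry and positive definiteness, and on these grounds they expected a loss of efficiency. However, the constraints can be imposed afterwards, and the regressions can be reweighted. It is thus natural to ask how much of the loss remains after the best possible repair, and how the answer depends on the graph.

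Earlier work concerns particular models or particular repairs. Besag (1977) calculated the efficiency of pseudolikelihood for simple stationary Gaussian fields and found that it can be low under strong dependence. Mardia et al. (2009) and Forbes & Lauritzen (2015) gave algebraic conditions under which composite likelihood and score matching, respectively, reproduce maximum likelihood. Wiesel & Hero (2012) studied symmetrized local estimators, and Liu & Ihler (2012) studied optimal weights for combining local estimators. Koehler et al. (2023) related the efficiency of score matching to isoperimetric constants. Regression-based estimators are also known to be efficient for single entries of $C$ in high dimensions (Ren et al., 2015; Janková & van de Geer, 2018), but there the benchmark is the variance in the saturated model, which makes no use of the graph. We know of no earlier determination of the best attainable efficiency on a general graph.

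In this paper we find its worst-case value for every graph. The answer does not follow the usual division into decomposable and nondecomposable models. The path on four vertices, which is decomposable, has value $0$, whereas the cycle on four vertices, which is not, has value $1/2$. The graphs with a positive value are the cographs (Corneil et al., 1981). Those with value one are the homogeneous graphs, familiar from the theory of Wishart distributions (Letac & Massam, 2007), and on them the maximum likelihood estimator is an explicit function of the fitted regressions.

Throughout, $p$ is fixed, $n\to\infty$ and $G$ is given. When $G$ is the exact graph of $C$, the limiting distributions are unchanged if it is selected consistently from the data. Our subject is the use of the regressions as estimators; using them only to select a graph, and then maximizing the likelihood, is a different procedure.

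## 2. METHODOLOGY

### 2·1. *Nodewise estimators*

Let $N_i$ consist of vertex $i$ and its neighbours. For a $p\times p$ matrix $M$, obtain $\Pi(M)$ by setting $m_{ij}=0$ whenever $j\notin N_i$. Write $\mathcal M$ for the range of $\Pi$ and $\mathcal S$ for the symmetric matrices in $\mathcal M$, so that $\dim\mathcal S=p+|E|$. The parameter space $\mathcal P(G)$ consists of the positive definite matrices in $\mathcal S$. Its subset $\mathcal P^+(G)$ consists of those that are nonzero on every edge.

Let $\bar A$ be the sample covariance matrix with divisor $n>p$. Define $\hat\Theta\in\mathcal M$ by

$$\Pi(\hat\Theta\bar A)=I.\tag{1}$$

These are the normal equations of the $p$ regressions. In the $i$th regression the residual variance is $1/\hat\theta_{ii}$ and the coefficients are $-\hat\theta_{ij}/\hat\theta_{ii}$. In general $\hat\Theta$ is not symmetric.

We call an estimator $\hat C\in\mathcal S$ *nodewise* if, for every $C\in\mathcal P(G)$,

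$$\hat C-C=L_C(\hat\Theta-C)+o_p(n^{-1/2}),\tag{2}$$

where the weight map $L_C:\mathcal M\to\mathcal S$ is linear and equals the identity on $\mathcal S$.

The class is wide. It contains $g(\hat\Theta)$ for every differentiable $\mathcal S$-valued $g$ with $g(C)=C$ on $\mathcal P(G)$. It also contains the consistent root of any smooth nonsingular system of estimating equations that are linear in $\Pi(C\bar A-I)$. Pseudolikelihood (Besag, 1975) and score matching (Hyvärinen, 2005) are of this kind. Imposing positive definiteness does not affect (2), because $\mathcal P(G)$ is open in $\mathcal S$.

### 2·2. *Measures of efficiency*

Let $\hat C_{\rm ML}$ be the maximum likelihood estimator on $G$. For $C\in\mathcal P^+(G)$, its limiting distribution is also that of the garrote-type estimator in Theorem 2 of Yuan & Lin (2007). Define

$$\operatorname{eff}(\hat C,C)=\min_\phi\frac{\operatorname{avar}\{\phi(\hat C_{\rm ML})\}}{\operatorname{avar}\{\phi(\hat C)\}},$$

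where $\phi$ ranges over the nonzero linear functionals on $\mathcal S$ and avar is the variance of the limiting normal distribution. By the delta method this covers all smooth scalar parameters.

As an overall measure we use the Kullback–Leibler loss

$$\mathrm{KL}=\operatorname{tr}(\hat C\Sigma)-\log|\hat C\Sigma|-p.$$

For $\hat C_{\rm ML}$, the limiting distribution of $n\,\mathrm{KL}$ has mean $p+|E|$. The relative risk $\operatorname{rr}(\hat C,C)$ is the corresponding mean for $\hat C$, divided by $p+|E|$.

Both measures depend only on $L_C$ and $C$. Let $e(G,C)$ be the largest efficiency, and $R(G,C)$ the smallest relative risk, over all weight maps at $C$. Our main objects are

$$e(G)=\sup_{\hat C}\inf_{C\in\mathcal P(G)}\operatorname{eff}(\hat C,C),\qquad R(G)=\inf_{\hat C}\sup_{C\in\mathcal P(G)}\operatorname{rr}(\hat C,C),\tag{3}$$

where $\hat C$ ranges over the nodewise estimators.

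### 2·3. *Illustration*

Take the path $1-2-3-4$. Let the variables have unit variances, and let the pairs $(1,2)$ and $(3,4)$ be independent, each with correlation $\rho$. The maximum likelihood estimator of $c_{23}$ has asymptotic variance one. By formula (5) below, $\hat\theta_{23}$ and $\hat\theta_{32}$ each have asymptotic variance $1/(1-\rho^2)$, and their asymptotic covariance is one. Their average therefore has efficiency

$$2(1-\rho^2)/(2-\rho^2),$$

which is 0·32 at $\rho=$ 0·9 and tends to zero as $\rho\to1$. We shall see that unbounded loss is unavoidable only on graphs that contain this path as an induced subgraph.

## 3. ASYMPTOTIC THEORY

Fix $C\in\mathcal P(G)$. Let $\mathcal H$ be the space of symmetric $p\times p$ matrices with inner product $\langle Y,Z\rangle=\operatorname{tr}(CYCZ)/2$, and put

$$\mathcal N=\{Y\in\mathcal H:\Pi(Y)=0\},\qquad \mathcal T=\{Y\in\mathcal H:\Pi(CY)=0\}.$$

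A perturbation of $\bar A$ away from $\Sigma$ leaves $\hat C_{\rm ML}$ unchanged if it lies in $\mathcal N$, and leaves $\hat\Theta$ unchanged if it lies in $\mathcal T$. Efficiency is governed by the angles between these two spaces. We write $P_{\mathcal N}$ for orthogonal projection on $\mathcal N$, and similarly for other subspaces.

**LEMMA 1.** *The eigenvalues $\gamma_k$ of the quadratic form $\|P_{\mathcal N}Y\|^2$ on $\mathcal T$ lie in $(0,1]$, and*

$$e(G,C)=\min_k\gamma_k,\qquad R(G,C)=1+\frac1{p+|E|}\sum_k\Big(\frac1{\gamma_k}-1\Big).\tag{4}$$

*Both quantities equal one if $\mathcal T=\{0\}$.*

A *cograph* is a graph with no induced path on four vertices. It is *homogeneous* if it also has no induced cycle on four vertices. The *cocktail-party graph* of order $2r$ is the complete graph on $2r$ vertices with $r$ disjoint edges removed; for $r=2$ it is the four-cycle. Let $r(G)$ be the largest $r$ for which this graph is an induced subgraph of $G$, with $r(G)=0$ if $G$ is complete.

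**THEOREM 1.** *For every graph $G$,*

$$e(G)=\begin{cases}1/\max\{1,r(G)\},&\text{if }G\text{ is a cograph},\\[2pt]0,&\text{otherwise}.\end{cases}$$

*In particular, $e(G)=1$ if and only if $G$ is homogeneous.*

Enlarging the neighbourhoods by a fixed amount does not remove the difficulty. Suppose that each variable is regressed on all variables within graph distance $k$, and that $G$ has two vertices at distance $2k+1$. The proof of Theorem 1 shows that the worst-case efficiency is still zero.

Although $e(G)$ can be arbitrarily small on cographs, the average loss over all directions is bounded by a universal constant.

**THEOREM 2.** *If $G$ is not a cograph, then $R(G)=\infty$. If $G$ is a cograph, then*

$$R(G)\leqslant1+\frac{|E|}{2(p+|E|)}<\frac32,$$

*and $R(G)=1$ if and only if $G$ is homogeneous. For the complete bipartite graph with $k$ vertices on each side, $R(G)\to3/2$ as $k\to\infty$.*

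The unfavourable matrices used in the proofs vanish on some edges, as in § 2·3. For smooth estimators this makes no difference.

**THEOREM 3.** *The values in* (3) *are unchanged if $\mathcal P(G)$ is replaced by $\mathcal P^+(G)$ and, at the same time, $\hat C$ is restricted to nodewise estimators $g(\hat\Theta)$ with $g$ continuously differentiable in a neighbourhood of $\mathcal P(G)$.*

Some restriction on the estimator is needed here, because $e(G,C)$ can be discontinuous in $C$. On the path of § 2·3, for example, $e(G,C)=1$ whenever $c_{23}\ne0$; we verify this after the proof of Theorem 3. On many graphs, however, the loss persists on open sets of matrices, whatever the weights.

**THEOREM 4.** *Suppose that $G$ has no cycle of length three or four and that every vertex has at least four neighbours.*

(a) *At every $C\in\mathcal P^+(G)$, the linear functionals that a nodewise estimator can estimate with full efficiency form a space of dimension exactly $p$, out of $p+|E|$.*

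(b) *The function $e(G,\cdot)$ is continuous on $\mathcal P^+(G)$ and has infimum zero there.*

## 4. COMPUTATION

### 4·1. *An optimal nodewise estimator*

Write $\hat\Theta=\hat\Theta_s+\hat\Theta_a$ for the decomposition into symmetric and antisymmetric parts. Simple averaging discards $\hat\Theta_a$. Since $\hat\Theta_a$ estimates zero and is correlated with the error of $\hat\Theta_s$, it is better used as a covariate. This is the usual optimal combination of estimating equations (Hansen, 1982; Liu & Ihler, 2012), except that the covariance matrix involved can be singular, with a rank that depends on $C$.

Let $\Omega^{(i)}$ be $(\Sigma_{N_iN_i})^{-1}$ padded with zeros. The limiting covariance of the $(i,j)$ and $(k,l)$ entries of $n^{1/2}(\hat\Theta-C)$ is

$$\Gamma_{ij,kl}=c_{ik}(\Omega^{(i)}\Sigma\Omega^{(k)})_{jl}+\Omega^{(i)}_{jk}\Omega^{(k)}_{il}.\tag{5}$$

Regard $\hat\Theta_s$ and $\hat\Theta_a$ as vectors of their free entries, and let $\Gamma_{sa}$ and $\Gamma_{aa}$ be the corresponding covariance blocks. Estimate these by substituting $\hat\Theta_s$ for $C$, and put

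$$\hat C_*=\hat\Theta_s-\hat\Gamma_{sa}(\hat\Gamma_{aa}+n^{-1/4}I)^{-1}\hat\Theta_a.\tag{6}$$

If $\hat\Theta_s$ or the right-hand side is not positive definite, an event whose probability tends to zero, take $\hat C_*=I$.

**LEMMA 2.** *The estimator* (6) *is nodewise and attains both $e(G,C)$ and $R(G,C)$ at every $C\in\mathcal P(G)$.*

This is a pointwise statement. We do not claim that the convergence is uniform near matrices at which the rank of $\Gamma_{aa}$ changes.

### 4·2. *Homogeneous graphs*

A graph is homogeneous if and only if its vertices can be arranged in a rooted forest so that two vertices are adjacent exactly when one is an ancestor of the other (Wolk, 1965). On these graphs the regressions lose nothing even in finite samples.

**LEMMA 3.** *Let $G$ be homogeneous and $n>p$. For a vertex $i$, let $d$ consist of $i$ and its descendants. Let $z_i'$ be row $i$ of $\hat\Theta_{dd}^{-1}\hat\Theta_{dV}$, and let $s_i=(\hat\Theta_{dd}^{-1})_{ii}$. With probability one these are well defined, and*

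$$\hat C_{\rm ML}=\sum_{i=1}^pz_iz_i'/s_i.$$

### 4·3. *Evaluating the efficiency*

Every cograph with at least two vertices is either the disjoint union or the join of two smaller cographs $G_1$ and $G_2$ (Corneil et al., 1981). In the join, every vertex of $G_1$ is adjacent to every vertex of $G_2$. A nonadjacent pair in a join lies within one part, and a cocktail-party graph of order at least four is connected. Hence

$$r(G)=\begin{cases}r(G_1)+r(G_2),&\text{for a join},\\ \max\{1,r(G_1),r(G_2)\},&\text{for a disjoint union}.\end{cases}\tag{7}$$

Cographs can be recognized and decomposed in linear time (Corneil et al., 1985), so $e(G)$ can be computed in $O(p+|E|)$ operations.

## 5. THE QUADRATIC LOSS

Up to a constant, the loss that Yuan & Lin (2007, Lemma 4) associate with neighbourhood selection is $\operatorname{tr}(C\bar AC)-2\operatorname{tr}(C)$ for symmetric $C$. Let $\hat C_Q$ minimize it over $\mathcal S$, with the diagonal left free. This is the score matching estimator of Forbes & Lauritzen (2015), and the loss is the D-trace loss of Zhang & Zou (2014).

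**THEOREM 5.** *For every $G$, the estimator $\hat C_Q$ is nodewise. If $C\in\mathcal P(G)$ has condition number $\kappa$, then*

$$\operatorname{eff}(\hat C_Q,C)\geqslant\frac{4\kappa}{(1+\kappa)^2}.$$

*For every rational $\kappa>1$ there are a graph $G$ and a matrix $C\in\mathcal P(G)$, with unit diagonal and condition number $\kappa$, for which $e(G,C)=4\kappa/(1+\kappa)^2$.*

The lower bound uses the Kantorovich inequality, as in the theory of least squares with correlated errors (Bloomfield & Watson, 1975), and is in the spirit of the bounds of Koehler et al. (2023). The last assertion shows that no other combination of the regressions has a better guarantee in terms of $\kappa$ alone. Any improvement must use further information, such as the structure of the graph.

## APPENDIX

### *Proofs*

For a linear map between Euclidean spaces, $*$ denotes the adjoint, $\|\cdot\|_{\rm op}$ the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. For $i\ne j$, the matrix $I^{(ij)}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

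*Proof of Lemma* 1. The limit $W$ of $n^{1/2}(\bar A-\Sigma)$ is normal, with $\operatorname{var}\{\operatorname{tr}(UW)\}=2\operatorname{tr}(U\Sigma U\Sigma)$ for symmetric $U$. Thus $W$ is a standard normal vector in $\mathcal H$. Let $\mathcal L=\{\Sigma U\Sigma:U\in\mathcal S\}$. Since $\langle\Sigma U\Sigma,Y\rangle=\operatorname{tr}(UY)/2$, we have $\mathcal L^\perp=\mathcal N$.

Each $\Sigma_{N_iN_i}$ is invertible, so for $Y\in\mathcal H$ there is a unique $D(Y)\in\mathcal M$ with

$$\Pi\{D(Y)\Sigma\}=-\Pi(CY).$$

Linearizing (1) shows that $n^{1/2}(\hat\Theta-C)\to D(W)$ in distribution. Formula (5) follows, because

$$\operatorname{cov}\{(CW)_{ij},(CW)_{kl}\}=c_{ik}\Sigma_{jl}+\delta_{il}\delta_{jk}.$$

The kernel of $D$ is $\mathcal T$, and $D(\Sigma U\Sigma)=-U$ for $U\in\mathcal S$. Hence $\mathcal T\cap\mathcal L=\{0\}$, which gives $\gamma_k>0$.

The map $\Delta\mapsto-\Sigma\Delta\Sigma$ is a bijection from $\mathcal S$ to $\mathcal L$, so we may compare estimators on the covariance scale. For weight map $L$, the limit of $n^{1/2}(\hat C^{-1}-\Sigma)$ is $FW$, where $FY=-\Sigma L\{D(Y)\}\Sigma$. A Taylor expansion shows that the limit of $n\,\mathrm{KL}$ is $\|FW\|^2$.

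The map $F:\mathcal H\to\mathcal L$ is the identity on $\mathcal L$ and vanishes on $\mathcal T$. Conversely, any linear $F$ with these properties factors through $D$, and so arises from a weight map. For maximum likelihood, the equations $\Pi(\hat C_{\rm ML}^{-1}-\bar A)=0$ give the limit $P_{\mathcal L}W$.

Let $B$ be the restriction of $F$ to $\mathcal N$. Then $FW=P_{\mathcal L}W+BP_{\mathcal N}W$ has covariance operator $I+BB^*$ on $\mathcal L$. Therefore

$$\operatorname{eff}(\hat C,C)=\frac1{1+\|B\|_{\rm op}^2},\qquad\operatorname{rr}(\hat C,C)=1+\frac{\|B\|_{\rm F}^2}{p+|E|}.\tag{A1}$$

The only constraint on $B$ is that $BP_{\mathcal N}Y=-P_{\mathcal L}Y$ for $Y\in\mathcal T$. Let $B_0$ satisfy this constraint and vanish on the orthogonal complement of $P_{\mathcal N}\mathcal T$ in $\mathcal N$. Then $BB^*-B_0B_0^*$ is positive semidefinite for every admissible $B$.

Take an orthonormal eigenbasis $(Y_k)$ of the quadratic form on $\mathcal T$. The vectors $P_{\mathcal N}Y_k$ are orthogonal with squared norms $\gamma_k$, and the vectors $P_{\mathcal L}Y_k$ are orthogonal with squared norms $1-\gamma_k$. The squared singular values of $B_0$ on $P_{\mathcal N}\mathcal T$ are thus $(1-\gamma_k)/\gamma_k$, and (4) follows from (A1). □

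*Proof of Lemma* 2. Every weight map has the form $M\mapsto M_s-\beta M_a$ for a matrix $\beta$. The regression coefficient $\beta_0=\Gamma_{sa}\Gamma_{aa}^+$, where $+$ denotes the Moore–Penrose inverse, minimizes the limiting covariance matrix in the positive semidefinite order. It suffices to show that the coefficient in (6) tends to $\beta_0$ in probability.

Formula (5) is smooth in $C$, so $\hat\Gamma-\Gamma=O_p(n^{-1/2})$. Also $\hat\Gamma_{aa}$ is positive semidefinite and $\Gamma_{sa}=\beta_0\Gamma_{aa}$. The coefficient therefore equals

$$\beta_0\hat\Gamma_{aa}(\hat\Gamma_{aa}+n^{-1/4}I)^{-1}+O_p(n^{-1/4}).$$

Each eigenvalue of $\hat\Gamma_{aa}$ either has a positive limit or is $O_p(n^{-1/2})$. The matrix multiplying $\beta_0$ thus tends to the projection on the range of $\Gamma_{aa}$, and multiplication by that projection leaves $\beta_0$ unchanged. □

It follows from Lemma 2 that $e(G)=\inf_Ce(G,C)$ and $R(G)=\sup_CR(G,C)$.

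*Proof of Theorems* 1 *and* 2. Steps 1 and 2 construct unfavourable matrices. Steps 3–5 prove the bounds for cographs.

*Step* 1: *induced paths.* Suppose that $1-2-3-4$ is an induced path. Give these four variables the distribution in § 2·3, and let all other variables be independent standard normal. Put

$$Y=\Sigma I^{(14)}\Sigma,\qquad Z=\Sigma I^{(23)}\Sigma\in\mathcal L.$$

The matrix $CY=I^{(14)}\Sigma$ is nonzero only in positions $(1,3)$, $(1,4)$, $(4,1)$ and $(4,2)$. None of these is an edge, so $Y\in\mathcal T$. Moreover $\|Y\|=\|Z\|=1$ and $\langle Y,Z\rangle=\rho^2$. Hence

$$e(G,C)\leqslant\|P_{\mathcal N}Y\|^2\leqslant1-\rho^4.$$

Letting $\rho\to1$ in (4) gives $e(G)=0$ and $R(G)=\infty$.

For regressions of radius $k$, Lemma 1 holds with the same proof when $\mathcal T$ is defined by $(CY)_{ij}=0$ for all $i,j$ within distance $k$. Take a shortest path $v_0,\ldots,v_{2k+1}$. Let its two halves be independent Markov chains with unit variances and lag-one correlation $\rho$, independent of all other variables. The argument above, with the pairs $(v_0,v_{2k+1})$ and $(v_k,v_{k+1})$, bounds the efficiency by $1-\rho^{4k}$.

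*Step* 2: *multipartite subgraphs.* Suppose that $G$ has an induced complete multipartite subgraph with $r$ parts, each of size $k\geqslant2$. Let $K$ be an $r\times r$ positive definite matrix with unit diagonal, such that every diagonal entry of $K^2$ equals $\tau$. Take $C$ to be $K\otimes I_k$ on the subgraph and the identity elsewhere. Then $C\in\mathcal P(G)$.

For a symmetric $k\times k$ matrix $Z$ with zero diagonal, put

$$Y=K^{-1}\otimes Z,\qquad N=\tau^{-1}I_r\otimes Z,$$

both padded with zeros. Since $CY=I_r\otimes Z$, we have $Y\in\mathcal T$, and clearly $N\in\mathcal N$. The matrix

$$C(Y-N)C=(K-\tau^{-1}K^2)\otimes Z$$

has zero diagonal blocks and so belongs to $\mathcal S$. Thus $Y-N\in\mathcal L$ and $P_{\mathcal N}Y=N$. It follows that

$$\|P_{\mathcal N}Y\|^2=\langle Y,N\rangle=\frac{r\operatorname{tr}(Z^2)}{2\tau}=\frac{\|Y\|^2}{\tau}.\tag{A2}$$

Consequently at least $k(k-1)/2$ of the eigenvalues in Lemma 1 are at most $1/\tau$.

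If all off-diagonal entries of $K$ equal $\rho\in(0,1)$, then $\tau=1+(r-1)\rho^2$, which tends to $r$ as $\rho\to1$. Taking $k=2$ gives $e(G)\leqslant1/r(G)$ whenever $r(G)\geqslant1$. Taking $r=2$ gives, for the complete bipartite graph,

$$R(G)\geqslant1+\frac{k(k-1)}{2(2k+k^2)},\tag{A3}$$

and the right-hand side tends to $3/2$.

*Step* 3: *liftings.* For a pair $(G,C)$ define

$$h=\max_k\gamma_k^{-1},\qquad y=\sum_k\gamma_k^{-1},\qquad x=y-\dim\mathcal T,$$

all three being zero if $\mathcal T=\{0\}$. We shall prove by induction on $p$ that, for every cograph and every $C\in\mathcal P(G)$,

$$h\leqslant r(G),\qquad y\leqslant p^2/2,\qquad x\leqslant|E|/2.\tag{A4}$$

The case $p=1$ is trivial.

Call a linear map $\Lambda:\mathcal T\to\mathcal N$ a lifting if $P_{\mathcal T}\Lambda$ is the identity on $\mathcal T$. Let $Q$ be the restriction of $P_{\mathcal T}P_{\mathcal N}$ to $\mathcal T$, whose eigenvalues are the $\gamma_k$. Then $\Lambda_0=P_{\mathcal N}Q^{-1}$ is a lifting, and $\Lambda_0^*\Lambda_0=Q^{-1}$.

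For any other lifting, the range of $\Lambda-\Lambda_0$ lies in $\mathcal N\cap\mathcal T^\perp$, which is orthogonal to $P_{\mathcal N}\mathcal T$. Therefore every lifting satisfies

$$h\leqslant\|\Lambda\|_{\rm op}^2,\qquad y\leqslant\|\Lambda\|_{\rm F}^2,\tag{A5}$$

with equality for $\Lambda_0$, which we call the minimal lifting.

For the induction, decompose $G$ into $G_1$ and $G_2$ as in § 4·3, with $p_1$ and $p_2$ vertices. The principal blocks $C_1$ and $C_2$ of $C$ belong to $\mathcal P(G_1)$ and $\mathcal P(G_2)$. A subscript $a=1,2$ will refer to the pair $(G_a,C_a)$.

*Step* 4: *disjoint unions.* Here $C$ is block diagonal. The space $\mathcal H$ is the orthogonal sum of $\mathcal H_1$, $\mathcal H_2$ and the space $\mathcal H_{12}$ of matrices with zero diagonal blocks. Furthermore,

$$\mathcal T=\mathcal T_1\oplus\mathcal T_2\oplus\mathcal H_{12},\qquad\mathcal N=\mathcal N_1\oplus\mathcal N_2\oplus\mathcal H_{12}.$$

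Thus $h=\max(1,h_1,h_2)$, $y=y_1+y_2+p_1p_2$ and $x=x_1+x_2$. By (7), the bounds (A4) are inherited.

*Step* 5: *joins.* Let $Y\in\mathcal T$. Every pair of vertices from different parts is an edge, so $CY$ is block diagonal, with blocks $T_1$ and $T_2$, say. The diagonal blocks of the symmetric matrix $CYC$ are then $T_aC_a$. Hence

$$J_aY=C_a^{-1}T_a$$

is symmetric. It belongs to $\mathcal T_a$, because $T_a$ vanishes on the diagonal and on the edges of $G_a$. Since $\operatorname{tr}\{(CY)^2\}=\operatorname{tr}(T_1^2)+\operatorname{tr}(T_2^2)$, we have

$$\|Y\|^2=\|J_1Y\|_1^2+\|J_2Y\|_2^2.\tag{A6}$$

Thus $J=(J_1,J_2)$ is an isometry from $\mathcal T$ into the orthogonal sum $\mathcal T_1\oplus\mathcal T_2$.

Regard $\mathcal N_a$ as a subspace of $\mathcal N$ by padding with zeros. For $N\in\mathcal N_a$ and $Y\in\mathcal T$,

$$\|N\|=\|N\|_a,\qquad\langle Y,N\rangle=\operatorname{tr}(T_aC_aN)/2=\langle J_aY,N\rangle_a.\tag{A7}$$

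Let $\Lambda_a$ be the minimal lifting for $(G_a,C_a)$, viewed as a map into $\mathcal N$, and put $\Lambda=\Lambda_1J_1+\Lambda_2J_2$. For $Y,\tilde Y\in\mathcal T$, equations (A6) and (A7) give

$$\langle\tilde Y,\Lambda Y\rangle=\sum_a\langle J_a\tilde Y,\Lambda_aJ_aY\rangle_a=\sum_a\langle J_a\tilde Y,J_aY\rangle_a=\langle\tilde Y,Y\rangle.$$

Hence $\Lambda$ is a lifting. By the triangle and Cauchy–Schwarz inequalities,

$$\|\Lambda Y\|\leqslant h_1^{1/2}\|J_1Y\|_1+h_2^{1/2}\|J_2Y\|_2\leqslant(h_1+h_2)^{1/2}\|Y\|.$$

With (A5) and (7), this proves $h\leqslant r(G)$.

For the other two bounds, expand

$$\|\Lambda\|_{\rm F}^2=\|\Lambda_1J_1\|_{\rm F}^2+\|\Lambda_2J_2\|_{\rm F}^2+2\operatorname{tr}(\Lambda_1^*\Lambda_2J_2J_1^*).$$

Since $JJ^*$ is an orthogonal projection, $2JJ^*-I$ is an orthogonal map. Its off-diagonal block $2J_2J_1^*$ therefore has operator norm at most one. The last term of the expansion is thus at most

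$$\|\Lambda_1\|_{\rm F}\|\Lambda_2\|_{\rm F}=(y_1y_2)^{1/2}\leqslant p_1p_2/2.$$

Each $J_a$ is a contraction and each $\Lambda_a^*\Lambda_a-I$ is positive semidefinite, so

$$\|\Lambda_aJ_a\|_{\rm F}^2\leqslant y_a,\qquad\|\Lambda_aJ_a\|_{\rm F}^2-\|J_a\|_{\rm F}^2=\operatorname{tr}\{J_a^*(\Lambda_a^*\Lambda_a-I)J_a\}\leqslant x_a.$$

By (A6), $\|J_1\|_{\rm F}^2+\|J_2\|_{\rm F}^2=\dim\mathcal T$. We conclude from (A5) that

$$y\leqslant y_1+y_2+p_1p_2/2\leqslant p^2/2,\qquad x\leqslant x_1+x_2+p_1p_2/2\leqslant|E|/2,$$

where we used $|E|=|E_1|+|E_2|+p_1p_2$. This completes the induction.

Theorem 1 now follows from (4), (A4) and Steps 1 and 2, since $r(G)\leqslant1$ exactly when there is no induced four-cycle. Theorem 2 follows from (4), (A3), (A4) and Step 1. Here $R(G)=1$ is equivalent to $e(G)=1$, because each says that all $\gamma_k$ equal one at every $C$. □

*Proof of Theorem* 3. If $g$ is continuously differentiable, its efficiency and relative risk are continuous in $C$. Since $\mathcal P^+(G)$ is dense in $\mathcal P(G)$, their worst values over the two sets coincide. It remains to show that such estimators approach the values in (3). This is immediate if $G$ is not a cograph.

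For a cograph, fix $\varepsilon>0$ and consider the conditions

$$1/\operatorname{eff}<1/e(G)+\varepsilon,\qquad\operatorname{rr}<R(G)+\varepsilon.$$

At a fixed $C$ they define a convex set of weight maps, because variances are convex in $L$. The optimal weight map at any $C_0$, held constant, satisfies them throughout a neighbourhood of $C_0$. A smooth partition of unity subordinate to these neighbourhoods therefore yields a smooth family $L_C$ that satisfies them everywhere.

Put $g(\Theta)=L_{\Theta_s}(\Theta)$ whenever the symmetric part $\Theta_s$ is positive definite. Then $g(\Theta)-C=L_{\Theta_s}(\Theta-C)$, so $g(\hat\Theta)$ satisfies (2) with this family. □

To verify the remark after Theorem 3, take the path $1-2-3-4$ with $c_{23}\neq0$, and let $T=CY$ with $Y\in\mathcal T$. The only possible nonzero entries of $T$ are $t_{13},t_{14},t_{24},t_{31},t_{41}$ and $t_{42}$. Symmetry of $TC$ in positions $(1,2)$ and $(3,4)$ forces $t_{13}=t_{42}=0$. Symmetry in positions $(1,3)$, $(1,4)$ and $(2,4)$ then determines $t_{31}$, $t_{41}$ and $t_{24}$ from $t_{14}$. Hence $\mathcal T$ is spanned by $I^{(14)}$, which lies in $\mathcal N$.

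*Proof of Theorem* 4. Consider the linear system $\Pi(CY)=M$, with $M\in\mathcal M$. Two distinct neighbours $v,w$ of a vertex $l$ are nonadjacent and have no other common neighbour. The unknown $y_{vw}$ therefore occurs only in the off-diagonal equations of row $l$. Call these unknowns private to $l$. They enter through the map

$$(y_{vw})\longmapsto\Big(\sum_{w\in N_l\setminus\{l,v\}}c_{lw}y_{wv}\Big)_{v\in N_l\setminus\{l\}}.\tag{A8}$$

If $l$ has at least three neighbours and all $c_{lw}\ne0$, this map is onto. Indeed, a vector $u$ orthogonal to its range satisfies $u_v/c_{lv}+u_w/c_{lw}=0$ for all $v\ne w$, which forces $u=0$.

(a) Let $C\in\mathcal P^+(G)$. By (A8), the only constraints on $\Pi(Y)$ for $Y\in\mathcal T$ are the $p$ equations $(CY)_{ll}=0$. These are independent, as $y_{ll}$ occurs only in the $l$th of them. The maps $\Pi$ and $P_{\mathcal L}$ have the same kernel in $\mathcal H$, so

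$$\dim P_{\mathcal L}\mathcal T=\dim\Pi(\mathcal T)=|E|.$$

By the proof of Lemma 1, a functional $\langle Z,\cdot\rangle$ with $Z\in\mathcal L$ can be estimated with full efficiency exactly when $B_0^*Z=0$, that is, when $Z\perp P_{\mathcal L}\mathcal T$. Such $Z$ form a space of dimension $p$.

(b) The same argument shows that $Y\mapsto\Pi(CY)$ maps onto $\mathcal M$ for every $C\in\mathcal P^+(G)$. Its kernel $\mathcal T$ thus varies continuously with $C$, and so does $e(G,C)$.

To find the infimum, fix an edge $(i,j)$. The sets $V_i=N_i\setminus\{j\}$ and $V_j=N_j\setminus\{i\}$ induce disjoint stars, each with at least three leaves, and $(i,j)$ is the only edge between them. Let $U=V_i\cup V_j$.

Define $C_0$ as follows. All variables have unit variance. The two stars and the individual variables outside $U$ are mutually independent. Within each star, the leaves are conditionally independent given the centre and have correlation $\rho\in(0,1)$ with it. Obtain $C_\varepsilon$ from $C_0$ by placing $\varepsilon$ on every edge that is not inside a star. Then $C_\varepsilon\in\mathcal P^+(G)$ for small $\varepsilon>0$.

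Choose leaves $k\in V_i$ and $m\in V_j$, and put $Y_\varepsilon=C_\varepsilon^{-1}I^{(km)}C_\varepsilon^{-1}$. As in Step 1 above, $\Pi(C_0Y_0)=0$. Thus $\Pi(C_\varepsilon Y_\varepsilon)$ is $O(\varepsilon)$, and it vanishes outside rows $k$ and $m$. We remove this residual by two corrections.

Let $\mathcal Z$ be the space of symmetric matrices with $z_{lv}=0$ whenever $l\notin U$ and $v\in N_l$. We claim that the rows of $\Pi(C_0Z)$ indexed by $U$ can be prescribed arbitrarily with $Z\in\mathcal Z$. Since $C_0$ is block diagonal, the equations separate.

* For the equations within $V_i$, first solve those in column $i$ by choosing column $i$ of $Z_{V_iV_i}$. Next solve the diagonal equations of the leaves by choosing their diagonal entries. Finally solve the remaining equations of row $i$ by applying (A8) to the star.
* Solve equation $(i,j)$ by choosing $z_{kj}$.
* For a leaf $v\in V_i$ and a neighbour $l\notin U$ of $v$, solve equation $(v,l)$ by choosing $z_{il}$.

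At $C_0$, each unknown in the last two items occurs in just one equation. The rows in $V_j$ are treated in the same way, and the claim follows.

Surjectivity persists for small $\varepsilon$, with a bounded right inverse. Hence there is $Z_\varepsilon=O(\varepsilon)$ in $\mathcal Z$ such that $\Pi\{C_\varepsilon(Y_\varepsilon+Z_\varepsilon)\}$ vanishes in all rows of $U$. In a row $l\notin U$, its diagonal entry is zero, and its entry at a neighbour $v$ is

$$\varepsilon\sum_{w\in N_l\setminus\{l\}}(Z_\varepsilon)_{wv}=O(\varepsilon^2).$$

For such $l$, the map (A8) is $\varepsilon$ times a fixed surjection. A change of order $\varepsilon$ in the unknowns private to $l$ therefore removes this residual without affecting any other row.

We have constructed elements of the space $\mathcal T$ at $C_\varepsilon$ that converge to $Y_0$. As in Step 1, the cosine of their angle with $C_\varepsilon^{-1}I^{(ij)}C_\varepsilon^{-1}\in\mathcal L$ tends to $\rho^2$. Therefore $\limsup_{\varepsilon\to0}e(G,C_\varepsilon)\leqslant1-\rho^4$, and we may let $\rho\to1$. □

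*Proof of Lemma* 3. The determinant of $\hat\Theta_{dd}$ is a rational function of $\bar A$ that equals one at $\bar A=I$. Since $\bar A$ has a density, the determinant is nonzero with probability one.

Let $a$ be the set of ancestors of $i$. For $k\in d$ we have $a\cup\{i\}\subset N_k\subset a\cup d$. The second inclusion shows that $z_i$ is supported on $a\cup\{i\}$, with $i$th entry one. The first inclusion and (1) give

$$(z_i'\bar A)_a=0,\qquad(z_i'\bar A)_i=s_i.$$

Thus $z_i$ holds the coefficients of the least-squares residual of variable $i$ on its ancestors, and $s_i$ is the residual variance.

The ancestors of each vertex form a complete set. Directing every edge from ancestor to descendant therefore gives a directed acyclic graph with the same Gaussian model as $G$ (Lauritzen, 1996). Its likelihood is maximized by these regressions, which yields the stated formula. □

*Proof of Theorem* 5. By (1), for $M\in\mathcal M$,

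$$\operatorname{tr}(M\bar AM')-2\operatorname{tr}(M)=\operatorname{tr}\{(M-\hat\Theta)\bar A(M-\hat\Theta)'\}+\text{constant}.$$

Hence $\hat C_Q$ is nodewise, with $L_C$ the projection on $\mathcal S$ for the squared norm $\operatorname{tr}(M\Sigma M')$.

Its estimating equations are $\Pi(\hat C_Q\bar A+\bar A\hat C_Q)=2I$. Linearizing them shows that the associated map $F$ has kernel

$$\mathcal K=\{Y\in\mathcal H:\mathcal AY\in\mathcal N\},\qquad\mathcal AY=(CY+YC)/2.$$

Since $F$ is a projection on $\mathcal L$, we have $\mathcal H=\mathcal L\oplus\mathcal K$, and so $P_{\mathcal N}\mathcal K=\mathcal N$. Also $BP_{\mathcal N}Y=-P_{\mathcal L}Y$ on $\mathcal K$. By (A1),

$$\operatorname{eff}(\hat C_Q,C)=\min_{0\ne Y\in\mathcal K}\frac{\|P_{\mathcal N}Y\|^2}{\|Y\|^2}\geqslant\min_{0\neq Y\in\mathcal H}\frac{\langle Y,\mathcal AY\rangle^2}{\|Y\|^2\|\mathcal AY\|^2},$$

unless $\mathcal K=\{0\}$, in which case the efficiency is one.

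If $C$ has orthonormal eigenvectors $v_a$ and eigenvalues $\lambda_a$, the matrices $v_av_b'+v_bv_a'$ with $a\leqslant b$ form an orthogonal basis of $\mathcal H$. They are eigenvectors of $\mathcal A$, with eigenvalues $(\lambda_a+\lambda_b)/2$. Thus $\mathcal A$ is self-adjoint and positive definite with condition number $\kappa$. The Kantorovich inequality bounds the last minimum below by $4\kappa/(1+\kappa)^2$.

For sharpness, choose positive integers $q$ and $r$ with $q/r=1/(1+\kappa)$. By the Schur–Horn theorem (Horn, 1954), there is an $r\times r$ orthogonal projection matrix $P$ of rank $q$ with constant diagonal $q/r$. Put

$$K=\frac{1+\kappa}{2\kappa}\{I+(\kappa-1)P\}.$$

This matrix has unit diagonal and condition number $\kappa$, and every diagonal entry of $K^2$ equals $\tau=(1+\kappa)^2/(4\kappa)$. On the cocktail-party graph of order $2r$, take $C=K\otimes I_2$. Equation (A2) gives $e(G,C)\leqslant1/\tau$, which matches the lower bound. □
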